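# ON ADMISSIBLE STEP SIZES AND SEARCH SETS IN RANDOM SEARCH FOR A GLOBAL EXTREMUM

Claude

*Autonomous unpublished manuscript*

In the random search of Ermakov and Zhiglyavskii [1] (see also [2]), points are selected in proportion to the value of the objective function. Each is then displaced by a random step of size $\beta_s$, redrawn until it lands in a compact search set $X\subset R^n$. Corollary 3 of [1] states that, in the limit of large samples, the resulting distributions concentrate at the global maximum if $\sum\beta_s<\infty$. It requires no regularity of the boundary of $X$.

The closest later results known to us are those of [3], [4], which also allow random objective functions. In [4] convergence is proved for truncated Gaussian steps with $\beta_s=o(1/s)$, on compact sets whose corners are not too sharp. Slower rates are reached in both papers by inserting heavy-tailed steps. The work [5] treats a diffusive model in which equilibrium is reached first and the mutation is made small afterwards.

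Here we determine how far Corollary 3 of [1] can be improved, for continuous positive objective functions and boundedly supported step densities that are positive at zero. Summability can be replaced by $\beta_s=O(1/s)$ with no new assumption on $X$. For regular step densities and schedules (conditions d) and e) below), arbitrarily slow decrease is allowed if small balls of radius $r$ in $X$ have volume at least $e^{-C/r}$.

Under the same regularity conditions and for $n\ge2$, both results are exact. *Every* schedule with $s\beta_s$ unbounded fails on some set $X$ with the function $e^{-x_n}$, although all the other hypotheses of Corollary 3 hold. If also $\beta_s=O(1/\log s)$, the schedule fails for some set and some continuous function as soon as the constant $C$ in the volume bound is allowed to tend to infinity as $r\to0$, however slowly.

Write $|A|$ for Lebesgue measure and $B(x,r)$ for a closed ball. The letters $c,C$ denote positive constants that may change from line to line. The basic assumptions are:

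a) $X\subset R^n$ is compact, and $|X\cap B(x,r)|>0$ for all $x\in X$, $r>0$;

b) $f$ is positive and continuous on $X$ and has a unique maximum point $x^*$, with $f(x^*)=1$; Lebesgue measure on $X$ is absolutely continuous with respect to the initial distribution $P_0$;

c) $\varphi$ is a continuous symmetric density, $\varphi(0)>0$, and $\varphi(z)=0$ for $|z|\ge1$; the numbers $\beta_s>0$ tend to zero.

Put
$$k_s(x,y)=\varphi\Big(\frac{y-x}{\beta_s}\Big),\qquad m_s(x)=\int_Xk_s(x,y)\,dy,\qquad Q_s(x,dy)=\frac{k_s(x,y)\,dy}{m_s(x)}.$$
The distributions under study, given by formulas (6) and (8) of [1], are
$$P_{s+1}(dy)=\Big[\int_Xf\,dP_s\Big]^{-1}\int_XP_s(dx)f(x)Q_s(x,dy).\tag{1}$$

We use their Feynman–Kac representation [6]. Let $Y_t$ be the Markov chain with initial law $P_0$ and transitions $Q_t$. Then $P_s=W_s/Z_s$, where
$$W_s(A)=\mathbf E\Big[1_A(Y_s)\prod_{t<s}f(Y_t)\Big],\qquad Z_s=W_s(X).$$

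The first lemma rests on the entropy lower bound of Donsker and Varadhan [7].

**Lemma 1.** *Let* c) *hold. Let $A\subset X$ be a Borel set with $|A|>0$ on which $P_0(dx)\ge\alpha\,dx$, $\alpha>0$. Then*
$$\mathbf P\{Y_0,\dots,Y_s\in A\}\ge\alpha|A|e^{-o(s)},$$
*where the term $o(s)$ depends only on $A$, $\varphi$ and $(\beta_t)$.*

PROOF. The density of $Q_t$ is at least $q_t=\beta_t^{-n}k_t$. For $x\in A$ put $d(x)=1-\int_Aq_t(x,y)\,dy$. Translation is continuous in $L^1$, so $\Delta=\int_Ad(x)\,dx\to0$ as $t\to\infty$.

Cut $A$ by a cubic grid into $O(\beta_t^{-n})$ cells $D$ such that $q_t\ge c\beta_t^{-n}$ on each $D\times D$. Let $\Delta_D=\int_Dd(x)\,dx$. Define $e_t(x,y)=d(x)d(y)/\Delta_D$ on $D\times D$ when $\Delta_D>0$, and $e_t=0$ elsewhere. Then $\tilde q_t=q_t+e_t$ is a symmetric transition density on $A$, so it preserves the uniform distribution.

We have $\tilde q_t\log(\tilde q_t/q_t)\le e_t+e_t\log(1+e_t/q_t)$. By concavity of the logarithm,
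$$h_t:=\iint_{A\times A}\tilde q_t\log\frac{\tilde q_t}{q_t}\le\sum_D\Delta_D\Big[1+\log\Big(1+\frac{C\beta_t^n}{\Delta_D}\Big)\Big]\le\Delta\Big[1+\log\Big(1+\frac C\Delta\Big)\Big]\to0.$$
Apply Jensen's inequality under the law of the chain with transitions $\tilde q_t$, started uniformly on $A$. It bounds the required probability below by $\alpha|A|\exp(-|A|^{-1}\sum_{t<s}h_t)$. ∎

**Theorem 1.** *Under* a)–c), *the averages $s^{-1}\sum_{t<s}P_t$ converge weakly to the point mass $\delta_{x^*}$. If moreover $\beta_s=O(1/s)$, then $P_s$ converges weakly to $\delta_{x^*}$, and its mass outside any neighborhood of $x^*$ decreases exponentially.*

PROOF. For every $\varepsilon>0$, Lemma 1 applies to some subset of $\{f\ge e^{-\varepsilon}\}$. Hence
$$\log Z_s=o(s).\tag{2}$$
Since $Z_s=\prod_{t<s}\int f\,dP_t$, we get $\sum_{t<s}\int(1-f)\,dP_t=o(s)$. This is the first assertion.

Choose $\theta_r\in(0,1)$ with $f\le\theta_r$ on $\{|x-x^*|\ge r\}$. A step made at time $t$ has length at most $\beta_t$, so
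$$P_s\{|x-x^*|\ge2r\}\le\theta_r^{\,\tau}/Z_s\qquad\text{whenever}\quad\sum_{t=s-\tau}^{s-1}\beta_t\le r.\tag{3}$$
If $\beta_s=O(1/s)$, take $\tau=\lfloor cs\rfloor$ with $c$ small and use (2). ∎

Thus $\beta_s=O(1/s)$ plays the part of Hardy's Tauberian condition [8]. To treat larger steps we introduce two regularity conditions:

d) $\varphi$ is Lipschitz and nonincreasing along rays from the origin, and $\varphi(z)\ge c(1-|z|)^p$ for $|z|<1$ and some $p>0$;

e) $\beta_s$ is nonincreasing, and $\beta_s/\beta_{s+1}=1+O(1/s)$.

Condition d) holds for the triangular, Epanechnikov and biweight densities. Condition e) holds, for large $s$, for the schedules $s^{-\gamma}$, $(\log\log s)/s$ and $1/\log s$. Together they make $k_s$ and $m_s$ nonincreasing in $s$.

The next lemma bounds the Donsker–Varadhan functional of [7]. Informally, the cost of remaining in place at a later time is at most the cost of making one step now and retracing it.

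Let $(\xi,\xi')$ be a random pair in $X\times X$ with a density $\pi\le\mathrm{const}\cdot k_t$ and marginal densities $\nu,\nu'$. Define
$$I=\mathbf E\log\frac{\pi(\xi,\xi')\,m_t(\xi)}{\nu(\xi)\,k_t(\xi,\xi')},\qquad I'=\mathbf E\log\frac{\pi(\xi,\xi')\,m_{t+1}(\xi')}{\nu'(\xi')\,k_t(\xi,\xi')}.$$

**Lemma 2.** *Let* a) *and* c)–e) *hold. Let $u>t$ and $\eta=\beta_t/\beta_u-1\le1$. For every measurable $H>0$ bounded away from $0$ and $\infty$,*
$$\mathbf E\log\frac H{Q_uH}(\xi)+\mathbf E\log\frac H{Q_uH}(\xi')\le I+I'+C\eta,\tag{4}$$
$$\mathbf E\log\frac H{Q_tH}(\xi)\le I+I'+C.\tag{5}$$
*The constant $C$ depends only on $\varphi$ and $n$, and not on $X$.*

PROOF. If $\ell\ge0$ and $\int_Xk_t(x,y)\ell(x,y)\,dy\le1$ for all $x$, Jensen's inequality gives
$$\mathbf E\log[m_t(\xi)\ell(\xi,\xi')]\le I,\qquad\mathbf E\log[m_{t+1}(\xi')\ell(\xi',\xi)]\le I'.\tag{6}$$

Cut $X$ into cells $D$ by a grid of cubes of diameter $\beta_u/2$. Then $k_t\ge k_{t+1}\ge k_u\ge c$ on each $D\times D$, and each cell is within $\beta_t$ of at most $C$ others. By d), $k_t-k_u\le C\eta\,1_{\{|x-y|\le\beta_t\}}$. Regard the kernels as operators on $L^2(X)$. For $\psi\ge0$ we obtain
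$$\langle\psi,(k_t-k_u)\psi\rangle\le C\eta\sum_D\Big(\int_D\psi\Big)^2\le C\eta\langle\psi,k_u\psi\rangle.$$

Put $g=Q_uH/H$. The inequality
$$2\psi(x)\psi(y)\le\psi(x)^2\frac{H(y)}{H(x)}+\psi(y)^2\frac{H(x)}{H(y)}$$
(Schur's test) gives $\langle\psi,k_u\psi\rangle\le\int gm_u\psi^2\le\int gm_{t+1}\psi^2$. The operator $\mathcal A\psi=k_t\psi/(gm_{t+1})$ is self-adjoint on $L^2(gm_{t+1}dx)$ and has a bounded nonnegative kernel. By the last two estimates its norm is at most $1+C\eta$.

For $\kappa>1+C\eta$, the function $\psi=\sum_{j\ge0}\kappa^{-j}\mathcal A^j1$ satisfies $\psi=1+\mathcal A\psi/\kappa$. It is therefore bounded and at least $1$, and
$$1/g\le\kappa\,m_{t+1}\psi/k_t\psi.$$
Add the two inequalities (6) for $\ell(x,y)=\psi(y)/k_t\psi(x)$, use $m_{t+1}\le m_t$, and let $\kappa$ decrease to $1+C\eta$. This proves (4).

On each cell $D$ let $q=\nu/\int_D\nu$ and $q'=\nu'/\int_D\nu'$, with $0/0=0$. For $x\in D$ we have $Q_tH(x)\ge c\,m_t(x)^{-1}\int_DH$. On cells of positive probability, $\log\int_DH\ge\int_Dq\log(H/q)$. Hence
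$$\mathbf E\log\frac H{Q_tH}(\xi)\le\mathbf E\log(m_tq)(\xi)+C.$$
The same argument with $H=1$ gives $\mathbf E\log(m_{t+1}q')(\xi')\ge-C$. Finally, use the first inequality (6) with $\ell=cq'(y)$ and the second with $\ell=cq(y)$. Their sum is
$$\mathbf E\log(m_tq)(\xi)+\mathbf E\log(m_{t+1}q')(\xi')\le I+I'+C,$$
and (5) follows. ∎

**Theorem 2.** *Suppose that* a)–e) *hold together with*

f) $|X\cap B(x,r)|\ge e^{-C/r}$ *for all $x\in X$ and all sufficiently small $r$.*

*Then $P_s$ converges weakly to $\delta_{x^*}$.*

PROOF. Along a subsequence on which $s\beta_s$ is bounded, convergence follows from (2), (3) and e). It therefore suffices to let $s\to\infty$ with $s\beta\to\infty$, where $\beta=\beta_s$. By (2) we can choose integers $N=o(s)$ with $N\beta\to\infty$ and $\log Z_s=o(N)$.

In this proof, expectations refer to the law of $(Y_0,\dots,Y_s)$ reweighted by $Z_s^{-1}\prod_{t<s}f(Y_t)$. Put $H_s=1$ and $H_t=fQ_tH_{t+1}$. The reweighted chain has initial law $H_0P_0/Z_s$, final law $P_s$, and transitions
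$$Q_t(x,dy)H_{t+1}(y)/Q_tH_{t+1}(x).$$
For $t\ge1$, $Y_t$ has a bounded density $\nu_t$. Let $I_t,I'_t$ be the quantities of Lemma 2 for the pair $(Y_t,Y_{t+1})$, and put
$$F_t=-\mathbf E\log H_t(Y_t),\qquad v_t=-\mathbf E\log f(Y_t),\qquad G_t=\mathbf E\log\frac{m_t}{\nu_tf}(Y_t).$$

The number $I_t$ is the mean relative entropy of the new transition with respect to $Q_t$; this also defines $I_0$. Thus $I_t\ge0$, $v_t\ge0$, and
$$F_t-F_{t+1}=I_t+v_t,\qquad 0\le F_t\le C(s-t),\qquad F_t\le F_0\le-\log Z_s.\tag{7}$$
The last inequality says that the relative entropy of the new initial law is nonnegative. The definitions also give
$$\Lambda_t:=I_t+I_t'+v_t+v_{t+1}=2(F_t-F_{t+1})+G_{t+1}-G_t.$$

Let $1\le\tau=s-t\le N$. We have the identity
$$-\log H_t=\sum_{u=t}^{s-1}\Big[\log\frac{H_{u+1}}{Q_uH_{u+1}}-\log f\Big].$$
Evaluate it at $Y_t$, evaluate the corresponding identity for $H_{t+1}$ at $Y_{t+1}$, and add the expectations. Apply (5) to the term $u=t$. Apply (4) to the other terms, for which $\eta\le C\tau/s$ by e). The result is
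$$F_t+F_{t+1}\le\tau\Lambda_t+C\tau^2/s+C.$$

Count time backwards, writing $F(\tau)=F_{s-\tau}$ and similarly $G(\tau)$, $I(\tau)$. With $w_\tau=\tau/(4\tau^2-1)$, the last inequality becomes
$$\frac{F(\tau-1)}{2\tau-1}-\frac{F(\tau)}{2\tau+1}\le w_\tau[G(\tau-1)-G(\tau)]+\frac Cs+\frac C{\tau^2}.$$
Let $1/\beta\le l<N$ and sum over $l<\tau\le N$. Summation by parts and (7) give, uniformly in $l$,
$$\frac{F(l)}{2l+1}\le\sum_{\tau=l+1}^Nd_\tau[G(l)-G(\tau)]+o(1).\tag{8}$$
Here $d_\tau=w_\tau-w_{\tau+1}=O(\tau^{-2})$ for $\tau<N$ and $d_N=w_N$. All these coefficients are positive.

The geometry of $X$ enters only through the range of $G$. Jensen's inequality gives $G_t\le C$. By f), $m_t\ge e^{-C/\beta}$ for $t\le s$. Since conditioning does not increase entropy,
$$-\mathbf E\log\nu_t(Y_t)\ge-I_{t-1}+\mathbf E\log m_{t-1}(Y_{t-1})-\log\max\varphi.$$
Consequently $G(\tau)\ge-C_1/\beta-I(\tau+1)$ for some constant $C_1$.

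The function $\bar G=\max(G,-C_1/\beta)$ has oscillation at most $C/\beta$, and $0\le\bar G(\tau)-G(\tau)\le I(\tau+1)$. Summing over dyadic blocks and using (7), we find
$$\sum_{\tau=l+1}^Nd_\tau I(\tau+1)\le\frac Cl+\frac{F(N+1)}N=o(1).$$
Hence (8) remains valid with $\bar G$ in place of $G$.

Fix an integer $K\ge2$. Put $l_j=K^j\lceil1/\beta\rceil$ and $\mu_j=\min\{\bar G(\tau):l_0\le\tau\le l_j\}$. For large $s$ we have $l_K<N$, and some $j<K$ satisfies $\mu_j-\mu_{j+1}\le C/(K\beta)$. Let $l$ be a point at which the minimum $\mu_j$ is attained.

The terms of (8) with $\tau\le l_{j+1}$ contribute at most $Cw_{l+1}/(K\beta)$. The others contribute at most $C/(\beta l_{j+1})$. Both amounts are at most $C/(K\beta l)$. Since $\beta l\le2K^K$,
$$\beta F(l_0)\le\beta F(l)\le C/K+o(1).$$
As $K$ is arbitrary, $\beta F(l_0)\to0$.

Let $0<r<1$. If $|Y_s-x^*|\ge2r$, the preceding $\lfloor r/(2\beta)\rfloor$ positions are at distance at least $r$ from $x^*$. By (7),
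$$F(l_0)\ge\lfloor r/(2\beta)\rfloor\,\log(1/\theta_r)\,P_s\{|x-x^*|\ge2r\}.$$
The last probability therefore tends to zero. ∎

We turn to the examples. It is known that random walks can behave very differently when their conductances vary with time [9]. Here the variation is prescribed by the schedule, and only $X$ and $f$ are at our disposal.

Redrawing a step until it lands in $X$ makes a row of tiny cubes of rapidly increasing volume act as a conveyor. A still smaller cube accumulates weight and feeds the conveyor until the decrease of $\beta_s$ cuts the link between them. The last batch is carried for a long time through a region of better values. There it gains enough weight to remain dominant while it is carried far from the maximum.

**Lemma 3.** *Let $n\ge2$, let* c)–e) *hold, and let $\sup s\beta_s=\infty$. There is a $\lambda\in(0,1)$, depending only on $(\beta_s)$, with the following property.*

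*Let $0<\rho<1$ and let $B_0$ be a closed ball. Let $\Gamma$ be a smooth simple arc that leaves $B_0$ along an outward normal, does not return to it, passes through an inner point $y$, and ends at $z$. Let $\Omega$ be a neighborhood of $z$. Let $U$ be continuous near $\Gamma$, with values in $[-1,0]$. Suppose that $U(y)=-\rho/2$, that $U(z)<-\rho$, and that the mean of $U$ over the part of $\Gamma$ from $y$ to $z$ exceeds $-\rho/3$.*

*Then for $a$ in an unbounded set of integers, with $b=\beta_a$, there are an integer $T\ge1$ and a union $E$ of $O(1/b)$ closed cubes with edges parallel to the axes such that the following hold as $a\to\infty$.*

1) *The cubes lie within $o(b)$ of $\Gamma$ and at distance at least $b/2$ from $B_0$. Their projections on the $x_n$-axis are disjoint. Their volumes lie between $e^{-O(1/b+\log a)}$ and $b^{4n}$.*

2) *Let $X=X'\cup E\subset[-1,1]^n$, let $P_0$ be uniform on $X$, and let $f=e^U$ on $E$. Suppose that the compact set $X'\supset B_0$ and the values of $f$ on it, which may depend on $a$, satisfy*
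$$\operatorname{dist}(X'\setminus B_0,\Gamma)\ge2b,\qquad|X'\cap B(x,b/2)|\ge b^{n+1}\quad(x\in X'),$$
$$0<f\le e^{-\rho}\ \text{ on }X',\qquad f\ge e^{-\rho-\rho\lambda/5}\ \text{ on }B_0.$$
*Then the distributions* (1) *satisfy $P_{a+T}(\Omega)\to1$.*

PROOF. Call $u$ a drop if $\beta_{u-1}\ge(1+u^{-2})\beta_u$. There are infinitely many drops, because $\beta_u\to0$ and $\prod(1+u^{-2})<\infty$. Let $s\to\infty$ with $s\beta_s\to\infty$. Let $a'$ be the first drop after $s$, and let $a$ be the first drop with $\beta_a\le\beta_{a'}/1.01$.

By e), $\beta_s\sim\beta_{a'}\sim1.01b$, so $a'b\to\infty$. Also $\beta_{a'}/\beta_a\le(a/a')^C$, so $a'\le(1-\lambda)a$ for a fixed $\lambda>0$. From time $a'-O(1/b)$ to time $a+O(1/b)$ we have $0.99b\le\beta_t\le1.02b$. Put $\varepsilon=\rho\lambda/5$.

Place along $\Gamma$, in this order, cubes
$$L_1,\dots,L_{T'},\ S,\ D,\ A_1,\dots,A_T,$$
with $S$ at $y+o(1)$ and $A_T$ at $z+o(1)$. The distance from $B_0$ to $L_1$ and the distances between consecutive centers are $(0.6+o(1))b$, with two exceptions:

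- the centers of $L_{T'}$ and $S$ are exactly $(1+a^{-2}/2)\beta_{a'}$ apart;
- the centers of $D$ and $A_1$ are exactly $(1+a^{-2}/2)\beta_a$ apart.

Both $T$ and $N=T+T'$ are of order $1/b=o(a)$.

Define a depth $d$, equal to $0$ on $X'$, to $i$ on $L_i$, to $T-i$ on $A_i$, and to $N$ on $S\cup D$. Let $v=a^{-4n}$, and let $R$ be a large constant independent of $a$. Give each $L_i$ and $A_i$ the volume $vR^{-d}$, and put
$$|S|=a^{-2p-1}vR^{-N},\qquad|D|=b|S|.$$
The projections of the cubes on the $x_n$-axis have total length $O(b^3)$. They can therefore be made disjoint by moving the centers successively by $o(b)$, keeping the two exact distances. This gives 1).

Below we consider only times $t\le a+T$. By d), $k_t\ge c$ within each cube and across each ordinary gap. Across the gap between $L_{T'}$ and $S$ we have $k_t\ge ca^{-2p}$ for $t<a'$, and $k_t=0$ for $t\ge a'$. The same holds for the gap between $D$ and $A_1$, with $a$ in place of $a'$. Nonconsecutive members of the list $X',L_1,\dots,A_T$ are more than $1.1b$ apart, so no transitions between them occur from time $a'-O(1/b)$ on.

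We first bound the weight of $L=X'\cup L_1\cup\dots\cup L_{T'}$. Put $h=e^{2d}$. On a cube $L_i$ or $A_i$ of depth $d\ge1$ we have $m_t\ge cvR^{1-d}$, so
$$Q_th\le e^{2(d-1)}+CR^{d-1}\sum_{j\ge d}e^{2j}R^{-j}\le(e^{-2}+C/R)h.$$
At depth $0$ we have $m_t\ge cv$, so $Q_th\le1+C/R$; there also $f\le e^{-\rho}$. On $S\cup D$, for $t<a'$, we have $m_t\ge ca|S|$, so $Q_th\le(e^{-2}+C/a)h$.

For large $R$ it follows that $fQ_th\le e^{-\rho+\varepsilon}h$ on all of $X$ for $t<a'$, and on $L$ for all $t$. From time $a'$ on, $L$ is isolated from the rest of $X$. Hence
$$W_{a+T}(L)\le e^{2N}e^{(-\rho+\varepsilon)a}=e^{(-\rho+\varepsilon)a+o(a)}.\tag{9}$$

Next consider the paths that stay in $B_0$ until a time $a'-O(1/b)$, cross $B_0$ to the start of $\Gamma$ in $O(1/b)$ steps, run through $L_1,\dots,L_{T'}$, and arrive in $S$ at time $a'$. By Lemma 1, the first part has probability $e^{-o(a)}$. The steps into $L_1$, $L_2$ and $S$ each have probability at least $a^{-C}R^{-N}$. Each of the other $O(1/b)$ steps has probability at least $cR^{-2}$. Thus
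$$W_{a'}(S)\ge e^{-(\rho+\varepsilon)a'-o(a)}.$$

After time $a'$ a path in $S$ stays there with probability $1-O(b)$ per step, and $f=e^{-\rho/2+o(1)}$ on $S$. Since $a-a'\ge\lambda a$ and $\rho\lambda/2=5\varepsilon/2$,
$$w:=W_{a-2}(S\cup D\cup A_1\cup A_2)\ge e^{(-\rho+3\varepsilon/2)a-o(a)}.\tag{10}$$

Only paths counted in $w$ can be in $S\cup D$ at time $a$, and from then on $S\cup D$ is isolated. Therefore
$$W_{a+T}(S\cup D)\le w\,e^{-\rho T/2+o(T)}.\tag{11}$$

Every path counted in $w$ is in $A_1\cup\dots\cup A_4$ at time $a$ with probability at least $cb$; from $S$ it gets there through $D$. After time $a$ the set $A=\bigcup A_i$ is isolated. Call a step from $A_i$ faulty if it does not lead to $A_{\min(i+1,T)}$. Given the past, a fault has probability at most $C/R$. Counting only the paths without faults and using the assumption on the mean of $U$, we get for large $R$
$$W_{a+T}(A)\ge cbw(1-C/R)^Te^{-\rho T/3}\ge w\,e^{-2\rho T/5}.\tag{12}$$
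By (9)–(12), $P_{a+T}(A)\to1$.

Choose $\kappa>0$, independently of $R$, so that the last $3\kappa T$ cubes lie in $\Omega$. A fault sets a path back by at most two cubes relative to a faultless one. Hence a path in $A$ that makes fewer than $\kappa T$ faults in $T$ steps ends in $\Omega$. The remaining paths have probability at most $2^T(C/R)^{\kappa T}$, which is at most $e^{-2T}$ for large $R$. The weight acquired in these $T$ steps lies in $[e^{-T},1]$. Therefore $W_{a+T}(A\setminus\Omega)\le e^{-T}W_{a+T}(A)$, and 2) follows. ∎

**Theorem 3.** *Let $n\ge2$, let* c)–e) *hold, and let $\sup s\beta_s=\infty$. Then there are $X$ and $f$ satisfying* a) *and* b), *with $P_0$ uniform on $X$, such that*
$$\limsup_{s\to\infty}P_s\{|x-x^*|>1/2\}=1.\tag{13}$$
*They can be chosen in either of the following ways.*

1) *The function is $f(x)=e^{-x_n}$, and all the sets $\{x\in X:f(x)\ge1-\varepsilon\}$, $\varepsilon>0$, are contractible.*

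2) *If in addition $\beta_s=O(1/\log s)$, and $g$ is any given function with $rg(r)\to\infty$ as $r\to0$, then $|X\cap B(x,r)|\ge e^{-g(r)}$ for all $x\in X$ and all sufficiently small $r$.*

PROOF. We use a stability property. Fix $s$, and consider sets satisfying a), functions with values in $[e^{-1},1]$, and uniform initial distributions. If a given pair $(X,f)$ is altered on a set whose volume tends to zero, the change in $P_s$ tends to zero in variation. Indeed, the functions $m_t$, $t<s$, converge uniformly and their limits are bounded below on $X$. The path densities thus converge in measure, hence in $L^1$ by Scheffé's lemma. The weights are bounded and also converge in measure.

Both constructions proceed in stages. At stage $j\ge1$ we apply Lemma 3 with $\rho=\rho_j=8^{-j}$ and $\Omega=\{x_n>1/2\}$. We take $a$ so large that $P_{s_j}(\Omega)>1-1/j$ at the time $s_j=a+T>j$. All later alterations are given such a small total volume that this inequality survives. The final maximum point will be $x^*=0$, so (13) will follow.

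Call $x_n$ the height of $x$. We shall use the disjoint convex wedges
$$\Sigma_i=\Big\{x:\ 0<x_n\le1,\quad\frac{x_n}{i+1}\le x_1<\frac{x_n}i,\quad|x_l|\le\frac{x_n}i\ \ (1<l<n)\Big\}.$$

*Construction* 1). Start with the empty set. Before stage $j$, the current set is a finite union of convex bodies in $\Sigma_1\cup\dots\cup\Sigma_{2j-2}$, at heights at least $\rho_j$.

Add a small ball $B_0\subset\Sigma_{2j-1}$, at heights between $\rho_j$ and $\rho_j(1+\lambda/5)$, touching the boundary of the wedge only on the face adjoining $\Sigma_{2j}$. The result is $X'$. Let $\Gamma$ start at the point of tangency and run inside $\Sigma_{2j}$ at heights greater than $\rho_{j+1}$. It passes through a point $y$ of height $\rho_j/2$, winds for a long distance near height $\rho_j/4$, and ends at height $3/4$. Lemma 3 applies with $U=-x_n$, and we add its cubes $E$.

In each of the two new wedges, the pieces have disjoint ranges of height. We can therefore draw in $\Sigma_i$, $i=2j-1,2j$, a polygonal line $\ell_i(v)$, $0\le v\le1$, parametrized by height. It starts at $0$, runs in the interior of the wedge, and follows the vertical axis of each piece over that piece's range of height. Finish the stage by adding the tubes
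$$\{x:\ \rho_{j+1}\le x_n\le1,\ |x-\ell_i(x_n)|\le\sigma_j\},\qquad i\le2j.$$
Here $\sigma_j$ decreases with $j$ and is so small that the tubes stay in the interiors of their wedges and have admissible volume.

Let $X$ be the closure of the union of all the stages. The closure adds only the segment $0\le x_n\le1$ of the last coordinate axis, which has volume zero. As the closure of a union of convex bodies, $X$ satisfies a), and $0$ is its only lowest point.

Each horizontal section of $X\cap\Sigma_i$ is star-shaped about the corresponding point of $\ell_i$. To contract $X\cap\{x_n\le v\}$, move each point horizontally to its line $\ell_i$. Then slide it along that line, multiplying its height by a factor that decreases from $1$ to $0$. Points of the axis slide along the axis. This homotopy is continuous, because the sets $(X\cap\Sigma_i)\cup\{0\}$ are closed, meet only at $0$, and lie within $\sqrt n\,x_n/i$ of the axis.

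*Construction* 2). Start with the cube $[-1,1]^n$ and a continuous function $V_1$ with values in $[-1,-\rho_1]$. Let it equal $-\rho_1$ near $0$ and $-1$ for $|x|\ge1/2$. Before stage $j$ we have a continuous function $V_j\le-\rho_j$, equal to $-\rho_j$ on a ball $O_j$ about $0$. The current $f$ equals $e^{V_j}$, except on the cubes supplied by Lemma 3 at earlier stages, where $f\le e^{-\rho_j}$.

Choose $B_0\subset O_j$ and $\Gamma$ in the interior of $\Sigma_j$, with $y\in O_j$ and with $z$ at height $3/4$. Let almost all the length of $\Gamma$ beyond $y$ lie in $O_j$. Put $U=V_j+\zeta_j$, where $\zeta_j$ is continuous with values in $[\rho_j/2,3\rho_j/4]$, equals $\rho_j/2$ at $y$, and equals $3\rho_j/4$ outside a small neighborhood of $y$.

Cut a channel along $\Gamma$ by removing the interior of the union of those dyadic cubes with edge in $(b/2,b]$ that are at distance less than $2b$ from $\Gamma$. Put $B_0$ back, and call the result $X'$. Lemma 3 applies. Add its cubes $E_j$, with $f=e^U\le e^{-\rho_j/4}$ on them, and write $b_j$ for the chosen $b$.

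To obtain $V_{j+1}$, add to $V_j$ a continuous bump of height $\rho_j-\rho_{j+1}$ that attains this height throughout a neighborhood of $0$. Its support is a ball in $O_j$ of admissible volume, of radius less than $1/j$, that avoids all the channels cut so far.

The limiting set $X$ is the cube with an open set removed, so it is compact. Each $E_j$ is open and closed in $X$, and
$$\log f=\lim_jV_j+\sum_j\zeta_j1_{E_j}$$
is a uniform limit of continuous functions on $X$. It vanishes at $0$ and is negative elsewhere.

It remains to check the volume bound, which implies a). Channel $j$ occupies a fraction $O((b_j/r)^{n-1})$ of any ball of radius $r\ge b_j$. Hence there is a $K_j$, independent of $b_j$, such that this fraction is at most $2^{-j-n-1}$ for $r\ge K_jb_j$.

Let $x\in X$ and $r\le1$. If $r\ge K_jb_j$ for every channel that meets $B(x,r)$, then $|X\cap B(x,r)|\ge2^{-n-1}|B(x,r)|$.

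Otherwise the ball meets a channel $j$ with $r<K_jb_j$. If $b_j$ was taken small enough, the ball lies in $\Sigma_j$ and meets no other channel. The point $x$ then belongs to a retained dyadic cube, to $B_0$, or to a cube of $E_j$. Since $\log a=O(1/b_j)$, part 1) of Lemma 3 gives
$$|X\cap B(x,r)|\ge\min(cr^n,e^{-C_j/b_j})\ge\min(cr^n,e^{-C_jK_j/r}),$$
where $c$ depends only on $n$, and $C_j$ does not depend on $b_j$. At stage $j$ we take $b_j$ so small that $rg(r)\ge C_jK_j$ for $r<K_jb_j$. Since $cr^n\ge e^{-g(r)}$ for small $r$, the bound holds in both cases. ∎

The first example meets every hypothesis of Corollary 3 of [1] except the summability of $\beta_s$, including the simple connectedness of the upper level sets. The second is not claimed to have simply connected level sets. Combining the three theorems gives two exact criteria.

**Corollary 1.** *Let $n\ge2$ and let* c)–e) *hold. The distributions* (1) *converge weakly to $\delta_{x^*}$ for all $X$, $f$, $P_0$ satisfying* a) *and* b) *if and only if $\beta_s=O(1/s)$. The criterion is the same if $f$ is required to be analytic with contractible upper level sets in $X$, and $P_0$ to be uniform.*

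**Corollary 2.** *Let $n\ge2$, let* c) *and* d) *hold, and let $\beta_s=(s+1)^{-\gamma}$, where $\gamma>0$. Fix $q>0$, and consider the compact sets $X$ with $|X\cap B(x,r)|\ge\exp(-r^{-q})$ for all $x\in X$ and all sufficiently small $r$. The distributions* (1) *converge weakly to $\delta_{x^*}$ for all such $X$ and all $f$, $P_0$ satisfying* b) *if and only if $\gamma\ge1$ or $q\le1$.*

Like Corollary 3 of [1], these results concern the large-sample recursion (1), and they do not address the sample sizes needed to follow it. We have not settled necessity for $n=1$, or for densities and schedules that violate d) or e). The failures in Theorem 3 occur only along a set of generations of density zero: by Theorem 1, averaging over the generations restores convergence under a)–c) alone.
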